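\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb Z}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cU{{\mathcal U}}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{A Characterization of the Zeta Functions of Periodic-Finite-Type Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic-finite-type shift (PFT) is a sofic shift in which finitely many
words are forbidden at periodically recurring positions. Manada and Kashyap
gave a formula for its zeta function. In this paper, we solve the inverse
problem. For every period $T$, we determine exactly which power series are
zeta functions of PFT's with period $T$, and which are zeta functions of
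irreducible ones. The conditions are decidable. The case $T=1$ is the theorem
of Kim, Ormes and Roush, on which we build. It follows that every PFT has the
zeta function of a possibly reducible PFT whose period is $1$ or a prime.
Under assumptions of primitivity and of strictly ordered entropies, we also
determine which families of determinants can occur in the Manada--Kashyap
formula.
\end{abstract}

\section{Introduction}

Constrained coding is built on sofic shifts, the sets of bi-infinite sequences
that can be read along the paths of a finite labeled graph. The best
understood of these are the shifts of finite type (SFT's). To describe
time-varying constraints, Moision and Siegel \cite{MS} introduced the wider
class of \emph{periodic-finite-type shifts} (PFT's), in which words are
forbidden only at prescribed positions modulo a period $T$; see also
\cite{BCMS}, \cite{MK1}.

The zeta function of a shift records its number of periodic sequences of each
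period. For SFT's, one knows both how to compute this function and which
functions result. It equals $1/\det(I-tA)$ for an adjacency matrix $A$
\cite{BL}. The possible denominators were found by Kim, Ormes and Roush
\cite{KOR}, who proved the integer case of the spectral conjecture of Boyle
and Handelman \cite{BH}.

Manada and Kashyap \cite{MK} extended the first of these results to PFT's.
Their formula is an alternating product of determinants indexed by the binary
necklaces of length $T$, and it has been used to study orbit growth \cite{NN}.
It does not tell us which functions result, because the matrices in it are not
independent and the factors may cancel. General results on sofic shifts do not
settle this either. Their zeta functions are rational \cite{M} and even
$\mathbb N$-rational \cite{R}, and their sets of least periods are studied in
\cite{dJ}. For realization by mixing almost-finite-type shifts, see \cite{DJ}
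and its references. As we shall see, however, even very simple sofic shifts
can have zeta functions that belong to no PFT.

In this paper, we extend the second result. We characterize the zeta functions
of PFT's with a given period $T$ (Theorem~\ref{main_thm}), and those of
irreducible PFT's with period $T$ (Theorem~\ref{irr_thm}). The answer is
easiest to state when $T$ is left free (Corollary~\ref{free_cor}). A power
series that is not the zeta function of an SFT is the zeta function of a PFT
if and only if
\begin{itemize}
\item it is rational, and the orbit counts that it prescribes are nonnegative
integers;
\item the periodic point counts that it prescribes are asymptotic to those of
some SFT; and
\item for some integer $d>1$ and some $\rho>1$ with $\rho^d$ a Perron number,
it has a pole at every root of $1-(\rho t)^d$, and no zero in the disc
$|t|\le1/\rho$.
\end{itemize}
Thus, periodic constraints can produce zeros, but only outside a full ring of
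poles.

For a given rational function, our conditions can be tested by an algorithm.
They show that the least period with which a zeta function can be realized is
$1$ or a prime, although this fails if the PFT must be irreducible. They also
show that an irreducible sofic shift whose minimal deterministic presentation
has period $d>1$ has the zeta function of an irreducible PFT with period $d$.
Finally, we solve the inverse problem for all the determinants in the formula
of \cite{MK} at once, provided that they are of primitive type and have
strictly ordered Perron roots (Theorem~\ref{family_thm}).

The two deep results that we use are the theorem of \cite{KOR} and Krieger's
embedding theorem \cite{K}. They are recalled in Section~\ref{basic_sec}, along
with other background. We prove the characterization in
Section~\ref{zeta_sec}, draw its consequences in Section~\ref{cons_sec}, and
treat the individual determinants in Section~\ref{factor_sec}.

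\section{Basic Background\label{basic_sec}}

Our terminology follows \cite{LM}. We write $\sigma$ for the shift map and $h$
for entropy, and we count the empty set as an SFT. We use freely that being of
finite type is a conjugacy invariant, and that a proper subshift of an
irreducible sofic shift has smaller entropy
\cite[Theorem~2.1.10, Corollary~4.4.9]{LM}. For a shift $X$, let $p_n(X)$ be
the number of points fixed by $\sigma^n$, and $o_n(X)$ the number of orbits of
length $n$. The \emph{zeta function} of $X$ is
\begin{equation}
\zeta(t)=\exp\sum_{n\ge1}\frac{p_n}{n}t^n=\prod_{n\ge1}(1-t^n)^{-o_n}.
\label{zeta_eq}
\end{equation}

Let $\Sigma$ be a finite alphabet, $\cF\subseteq\Sigma^\ell$ and $T\ge1$. For
$j\in\Z_T=\Z/T\Z$, let $Y_j$ be the set of sequences in which no word of $\cF$
starts at a position congruent to $j$. The set $X=\bigcup_jY_j$ is a
\emph{PFT with period $T$}; this is the standard form of \cite{MK}.
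Equivalently, $X$ is the union of the shifts of a set that is an SFT when read
in blocks of length $T$. The period is not required to be minimal, and any
multiple of a period is a period. The union of $X$ with an SFT over a disjoint
alphabet is again a PFT with period $T$.

The \emph{phase set} of $x\in X$ is $J(x)=\{j:x\in Y_j\}$, so that
$J(\sigma x)=J(x)-1$. For a nonempty $J\subseteq\Z_T$, put
$Y_J=\bigcap_{j\in J}Y_j$, and let $L_J$ be the number of distinct rotations
$J-j$ of $J$. Then $L_J$ divides $T$, and $L_J>1$ unless $J=\Z_T$. The set
$$
Z_J=\{(x,K):K\text{ is a rotation of }J,\ x\in Y_K\},
$$
with the map $(x,K)\mapsto(\sigma x,K-1)$, is an SFT whose periodic points all
have periods divisible by $L_J$. It is conjugate to the edge shift of the
graph $\cG_z$ of \cite{MK}, where $z$ is the indicator word of a rotation of
$J$. The formula of \cite{MK} expresses the zeta function of $X$ in terms of
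the adjacency matrices $A_z$ of these graphs.

We will find it convenient to write rational functions additively. A
\emph{spectrum} is a finitely supported function $m$ from the nonzero
algebraic integers to $\Z$ that takes equal values at algebraic conjugates.
Negative values are allowed. We set
$$
\zeta_m(t)=\prod_\lambda(1-\lambda t)^{-m(\lambda)},\qquad
p_n(m)=\sum_\lambda m(\lambda)\lambda^n,
$$
and $o_n(m)=\frac1n\sum_{k|n}\mu(n/k)p_k(m)$, where $\mu$ is the M\"obius
function. Then (\ref{zeta_eq}) holds and the $o_n(m)$ are integers. By Fatou's
lemma on rational power series, the $\zeta_m$ are exactly the rational
functions in $1+t\Z[[t]]$. In particular, every sofic shift $X$ has a spectrum
$m_X$ \cite{M}, and $m_X\ge0$ when $X$ is an SFT. We call $m$
\emph{admissible} if $o_n(m)\ge0$ for all $n$.

The \emph{radius} of $m$ is the largest $|\lambda|$ on its support (or $0$ if
$m=0$), and $\|m\|=\sum_\lambda|m(\lambda)|$. The \emph{house} of $\lambda$ is
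the largest modulus of a conjugate of $\lambda$. It is at least $1$, and it
does not change when $\lambda$ is multiplied by a root of unity. We write
$m^{=R}$ and $m^{\ge R}$ for the restrictions of $m$ to the numbers of house
$R$ and of house at least $R$. These are spectra, and so is the negative part
$m^-=\max(-m,0)$. The following fact holds because Vandermonde matrices are
invertible.

\begin{remark}\label{van_rem}
If $\beta_1,\ldots,\beta_r$ are distinct nonzero numbers and
$\sum_ic_i\beta_i^k=o(R^k)$ as $k\to\infty$, then $c_i=0$ whenever
$|\beta_i|\ge R$. In particular, $m$ is determined by the $p_n(m)$.
\end{remark}

A spectrum is \emph{$d$-invariant} if $m(\omega\lambda)=m(\lambda)$ whenever
$\omega^d=1$. This holds iff $p_n(m)=0$ for all $n$ not divisible by $d$, and
iff the same is true of $o_n(m)$. Define
$$
V_Nm(\lambda)=\sum_{\omega^N=1}m(\omega\lambda).
$$
Then $p_n(V_Nm)$ equals $Np_n(m)$ if $N|n$, and $0$ otherwise. If $m\ge0$,
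then $V_Nm\ge m$. For an SFT $S$, the product $S\times\Z_N$ of $S$ with a
cycle has spectrum $V_Nm_S$.

Let $\rho\ge1$. A \emph{Perron spectrum of type $(d,\rho)$} is a $d$-invariant
spectrum that equals $1$ at the $d$ points $\omega\rho$ with $\omega^d=1$, and
vanishes at all other points of modulus at least $\rho$. We call $\rho$ its
\emph{rate}. Along the multiples of $d$, such a spectrum satisfies
\begin{equation}
p_n\sim d\rho^n,\qquad\text{and}\quad o_n\sim d\rho^n/n\ \text{ if }\rho>1.
\label{asym_eq}
\end{equation}
Also, $\rho^d$ is a \emph{Perron number}, that is, a real algebraic integer
that is at least $1$ and exceeds the moduli of its other conjugates. Whenever
$\rho\ge1$ and $\rho^d$ is a Perron number, we call $(d,\rho)$ a
\emph{Perron pair}. The indicator function $e_{d,\rho}$ of the set of
$\lambda$ with $\lambda^d$ conjugate to $\rho^d$ is then a Perron spectrum of
type $(d,\rho)$. Each point of its support is conjugate to one of the
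$\omega\rho$, and so has house $\rho$. The only Perron spectrum of type
$(d,1)$ is $e_{d,1}$, the spectrum of one orbit of length $d$.

By Perron--Frobenius theory, an irreducible SFT of period $d$ and entropy
$\log\rho$ has a Perron spectrum of type $(d,\rho)$. Here the period is the
greatest common divisor of the orbit lengths. The converse is as follows.

\begin{theorem}[Kim, Ormes and Roush \cite{KOR}]\label{kor_thm}
Every nonnegative admissible Perron spectrum of type $(d,\rho)$ is the
spectrum of an irreducible SFT of period $d$.
\end{theorem}

Hence the spectra of SFT's are exactly the finite sums of nonnegative
admissible Perron spectra. A \emph{$d$-cyclic partition} of a shift is a
partition into clopen classes, indexed by $\Z_d$, such that $\sigma$ maps
class $j$ onto class $j+1$.

\begin{theorem}[Krieger \cite{K}]\label{kr_thm}
Let $C$ be an irreducible SFT of period $d$, and let $Z$ be a shift, each with
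a $d$-cyclic partition. If $h(Z)<h(C)$ and $o_n(Z)\le o_n(C)$ for all $n$,
then $Z$ has an embedding into $C$ that maps class $j$ into class $j$ for
every $j$.
\end{theorem}

Both theorems are usually stated for $d=1$. The general cases follow by
passing between a shift and the map $\sigma^d$ on class $0$; for the second,
see the proof of \cite[Proposition~3.7]{MMTW}.

\section{The Zeta Functions of PFT's\label{zeta_sec}}

Fix $T\ge1$. Our characterization, given in Theorem~\ref{main_thm}, uses three
conditions on a spectrum $m$.
\begin{itemize}
\item[(C1)] $m$ is admissible.
\item[(C2)] There is a finite list of Perron pairs $(d_i,\rho_i)$, with
repetitions allowed, such that as $n\to\infty$,
$$
p_n(m)=(1+o(1))\sum_{i:\,d_i|n}d_i\rho_i^n .
$$
\item[(C3)] There is a Perron pair $(d,\rho)$, with $\rho>1$ and
$\gcd(d,T)>1$, such that $m^{\ge\rho}$ is a sum of nonnegative Perron spectra,
one of which has type $(d,\rho)$.
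\end{itemize}
Every Perron pair is the type of an irreducible SFT \cite[Section~11.1]{LM},
so (C2) says that $p_n(m)$ is asymptotic to the periodic point count of an
SFT. If $\rho_*$ is the largest rate in the list, then Remark~\ref{van_rem}
and invariance under conjugation give
\begin{equation}
m^{\ge\rho_*}=\sum_{i:\,\rho_i=\rho_*}e_{d_i,\rho_*}.
\label{top_eq}
\end{equation}

We connect these conditions to PFT's through an intermediate notion. A
\emph{$T$-decomposition} of $m$ is an expression $m=m_0+\cdots+m_k$, with
$m_i$ a Perron spectrum of type $(d_i,\rho_i)$, such that $\rho_0>1$,
$\gcd(d_0,T)>1$, and every $m_i^-$ has radius less than $\rho_0$.

We first obtain such a decomposition from a PFT. We sort the periodic points
by their phase sets, which is the idea behind the inclusion--exclusion in
\cite{MK}.

\begin{lemma}\label{diff_lem}
Let $Z$ be an SFT and $E\subseteq Z$ a sofic subshift. Then $m_Z-m_E$ is a sum
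of Perron spectra, one for each irreducible component $C$ of $Z$ that is not
contained in $E$. The summand belonging to $C$ has the same type as $m_C$.
\end{lemma}

\begin{IEEEproof}
Every periodic point of $Z$ lies in exactly one component, so
$m_Z-m_E=\sum_C(m_C-m_{C\cap E})$. Let $C\not\subseteq E$, and let $m_C$ have
type $(d,\rho)$. The sofic shift $C\cap E$ is empty or has entropy less than
$\log\rho$. By Remark~\ref{van_rem}, its spectrum has radius less than $\rho$.
This spectrum is $d$-invariant, because all orbit lengths in $C$ are divisible
by $d$.
\end{IEEEproof}

\begin{proposition}\label{nec_prop}
Let $X$ be a PFT with period $T$.

(a) Either $m_X$ is the spectrum of an SFT, or it has a $T$-decomposition.

(b) If $X$ is irreducible and is not an SFT, then $m_X$ has a
$T$-decomposition in which $\rho_i<\rho_0$ for $i\ge1$, and $d_0$ divides
$\lcm(n,T)$ whenever $p_n(X)\ne0$.
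\end{proposition}

\begin{IEEEproof}
Let $E_J=\{(x,K)\in Z_J:J(x)\ne K\}$. This is a sofic shift, being a factor of
the SFT of triples $(x,K,j)$ with $(x,K)\in Z_J$, $j\notin K$ and $x\in Y_j$.
Let $J$ run through representatives of the rotation classes. The map
$x\mapsto(x,J(x))$ is a shift-commuting bijection from $X$ to the disjoint
union of the sets $Z_J\setminus E_J$. Hence
$$
m_X=\sum_J(m_{Z_J}-m_{E_J}),
$$
and Lemma~\ref{diff_lem} turns this into a sum of Perron spectra.

(a) For $J=\Z_T$ the set $E_J$ is empty, so the corresponding summands are
spectra of SFT's. Consider the remaining summands. Each has a type $(d,\rho)$
with $d$ divisible by some $L_J>1$, so $\gcd(d,T)>1$. If none of them has rate
greater than $1$, they are spectra of single orbits, and $m_X$ is the spectrum
of an SFT. Otherwise, let $m_0$ be one of them with the largest rate,
$\rho_0$. Every summand is then nonnegative or has rate at most $\rho_0$, so
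its negative part has radius less than $\rho_0$.

(b) Let $\pi(x,K)=x$. The closed invariant sets $\pi(C)$, for the components
$C$ that contribute a summand, contain all periodic points. These points are
dense, so the sets cover $X$. Since $X$ has a dense orbit, $\pi(C_0)=X$ for
one such component $C_0$, say of $Z_{J_0}$. Let its type be $(d_0,\rho_0)$.
Since $X$ is not an SFT, we have $J_0\ne\Z_T$ and $\rho_0>1$. A point fixed by
$\sigma^n$ lifts to a point of $C_0$ whose orbit length divides $\lcm(n,T)$.
This gives the divisibility statement.

Suppose that $\pi(C)=X$ also for a contributing component $C$ of $Z_J$. Then
every phase set contains a rotation of $J$ and a rotation of $J_0$. Both $J$
and $J_0$ occur as phase sets, so $J=J_0$. Take a point $(x,K)$ of
$C_0\setminus E_J$. It is the only lift of $x$ to $Z_J$, so it lies in $C$,
and $C=C_0$. Therefore, for $C\ne C_0$, the shift $\pi(C)$ is a proper
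subshift of $X$. As $\pi$ is finite-to-one, $h(C)<h(X)=\log\rho_0$.
\end{IEEEproof}

The summands of a $T$-decomposition may cancel one another, so its existence
cannot be tested directly. To replace it by (C2) and (C3), we must divide the
lower-order terms of $p_n(m)$ among the leading terms while keeping integer
multiplicities. The next lemma does this. It is a version, invariant under
conjugation, of the R\'edei--de~Bruijn--Schoenberg theorem on vanishing sums
of roots of unity (see \cite{dB}).

\begin{lemma}\label{split_lem}
Let $b$ be a spectrum of radius at most $R$. Suppose that $p_n(b)=0$ whenever
$n$ is divisible by none of $d_1,\ldots,d_k$. Then $b=b_1+\cdots+b_k$, where
$b_i$ is a $d_i$-invariant spectrum of radius at most $R$.
\end{lemma}

\begin{IEEEproof}
The integers $c$ for which $cb$ has such an expression form an ideal of $\Z$.
It is enough to show that, for each prime $q$, this ideal contains an integer
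not divisible by $q$.

Write $d_i=q^{a_i}s_i$ with $q\nmid s_i$, and renumber so that
$a_1\le\cdots\le a_k$. The operator $P_i=V_{s_i}/s_i$ keeps $p_n$ unchanged if
$s_i|n$, and replaces it by $0$ otherwise. Define the rational-valued
functions
$$
b_i=P_i\prod_{j<i}(1-P_j)\,b .
$$
Then $p_n(b_i)=p_n(b)$ if $i$ is the first index with $s_i|n$, and
$p_n(b_i)=0$ otherwise. By hypothesis, it follows that $\sum_ib_i=b$.

Suppose that $p_n(b_i)\ne0$. Then some $d_j$ divides $n$, and $j\ge i$ since
$s_j|n$. Hence $q^{a_i}|n$, and so $d_i|n$. Thus $b_i$ is $d_i$-invariant.
Finally, for $c=s_1\cdots s_k$, each $cb_i$ is a spectrum of radius at most
$R$, and $q\nmid c$.
\end{IEEEproof}

\begin{proposition}\label{dec_prop}
A spectrum $m$ has a $T$-decomposition if and only if it satisfies (C2) and
(C3). Given the sum in (C3), the decomposition can be chosen so that
$(d_0,\rho_0)=(d,\rho)$ and its summands of rate at least $\rho$ have the same
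list of types as the summands in (C3).
\end{proposition}

\begin{IEEEproof}
Suppose that $m=\sum_im_i$ is a $T$-decomposition. Then (C2) follows from
(\ref{asym_eq}). If $\rho_i<\rho_0$, then $m_i^{\ge\rho_0}=0$. Otherwise,
$m_i^{\ge\rho_0}$ is a Perron spectrum of type $(d_i,\rho_i)$. It is
nonnegative, because each point of its support has a conjugate of modulus at
least $\rho_0$. This gives (C3).

Conversely, let $m^{\ge\rho}=a_0+\cdots+a_k$ as in (C3), with $a_0$ of type
$(d,\rho)$. These summands have rates at least $\rho$. Let
$a_{k+1},\ldots,a_r$ be the spectra $e_{d',\rho'}$, one for each entry
$(d',\rho')$ of the list in (C2) with $\rho'<\rho$. For the rest of the proof,
$(d_i,\rho_i)$ denotes the type of $a_i$. The spectrum
$b=m-\sum_{i=0}^ra_i$ has radius less than $\rho$.

Fix $R$ with $1\le R<\rho$. We claim that $p_s(b^{=R})=0$ if $s$ is divisible
by no $d_i$ with $\rho_i>R$. Let $M$ be a common multiple of all the $d_i$ and
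all the periods in (C2), and let $n=s+Mj$ with $j\to\infty$. For $i\le k$ we
have $p_n(a_i)=0$, so $p_n(m)=o(\rho^n)$. Hence no pair of rate at least
$\rho$ contributes to the sum in (C2). The pairs that do contribute are the
types of the $a_i$ with $d_i|n$, and their rates are at most $R$. By (C2) and
(\ref{asym_eq}), $p_n(b)=o(R^n)$. Now
$$
p_{s+Mj}(b)=\sum_\beta c_\beta\beta^j,\qquad
c_\beta=\sum_{\lambda^M=\beta}b(\lambda)\lambda^s .
$$
By Remark~\ref{van_rem}, $c_\beta=0$ when $|\beta|\ge R^M$. A field
automorphism that maps $\beta$ to $\beta'$ maps $c_\beta$ to $c_{\beta'}$, so
$c_\beta=0$ for every $\beta$ of house $R^M$. Summing over these $\beta$
proves the claim.

By Lemma~\ref{split_lem}, $b^{=R}=\sum_{i:\rho_i>R}b_{i,R}$, where $b_{i,R}$
is $d_i$-invariant and has radius at most $R$. Put
$m_i=a_i+\sum_{R<\rho_i}b_{i,R}$, where $R$ runs over the finitely many houses
that occur in $b$. Then $m_i$ is a Perron spectrum of type $(d_i,\rho_i)$, its
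negative part has radius less than $\rho$, and $\sum_im_i=m$.
\end{IEEEproof}

We now turn to the construction. The summands of a $T$-decomposition need be
neither admissible nor nonnegative, so Theorem~\ref{kor_thm} does not apply to
them. We repair them by means of the following lemma, and charge all the
repairs to $m_0$.

\begin{lemma}\label{pad_lem}
Let $a$ be an admissible Perron spectrum of type $(d,\rho)$ with $\rho>1$, and
let $b$ be any spectrum of radius less than $\rho$. For all sufficiently large
multiples $N$ of $d$, the spectrum $a+V_Nb$ is admissible and is Perron of
type $(d,\rho)$.
\end{lemma}

\begin{IEEEproof}
Only admissibility needs proof. Choose $R\in[1,\rho)$ at least as large as the
radius of $b$. If $N\nmid n$, then $o_n(V_Nb)=0$. If $N|n$, then
$$
|o_n(V_Nb)|\le N\|b\|R^n\le n\|b\|R^n .
$$
By (\ref{asym_eq}), this is less than $o_n(a)$ for all multiples $n$ of $N$,
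once $N$ is large.
\end{IEEEproof}

\begin{proposition}\label{peel_prop}
Let $m$ be an admissible spectrum with a $T$-decomposition $\sum_im_i$. Then
$m=m_S+m_W+u$, where
\begin{itemize}
\item[(1)] $S$ and $W$ are finite disjoint unions of irreducible SFT's;
\item[(2)] $u$ is an admissible Perron spectrum of type $(d_0,\rho_0)$;
\item[(3)] $m_W$ is $d_0$-invariant, $h(W)<\log\rho_0$, and $u+2m_W\ge0$.
\end{itemize}
If $\rho_i<\rho_0$ for all $i\ge1$, then also $h(S)<\log\rho_0$.
\end{proposition}

\begin{IEEEproof}
Number the summands so that $m_0,\ldots,m_k$ are those of rate greater than
$1$. By (\ref{asym_eq}), there is an $n_0$, larger than every $d_i$, such that
$o_n(m_i)\ge0$ for $n\ge n_0$ and $i\le k$. Remove the short orbits by setting
$$
a_i=m_i-\sum_{n<n_0}o_n(m_i)\,e_{n,1}\qquad(0\le i\le k).
$$
Only multiples $n$ of $d_i$ contribute to the sum, and only values on the unit
circle are changed. So $a_i$ is an admissible Perron spectrum of type
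$(d_i,\rho_i)$, and $a_i^-$ has radius less than $\min(\rho_i,\rho_0)$. The
orbit counts of $m-\sum_ia_i$ are $o_n(m)$ for $n<n_0$, and $0$ for
$n\ge n_0$. Hence $m-\sum_ia_i$ is the spectrum of a finite shift $S_0$.

Let $b=\sum_{i=0}^ka_i^-$. Choose integers $c\ge2$ and $s\ge1$ such that
$\theta=c^{1/s}$ lies strictly between the radius of $b$ and $\rho_0$. Then
$e_{s,\theta}+V_sb$ is a Perron spectrum of type $(s,\theta)$ that is at least
$b$. It has only finitely many negative orbit counts, all at multiples of $s$.
Adding copies of the corresponding $e_{n,1}$ makes it admissible. By
Theorem~\ref{kor_thm}, there is thus an irreducible SFT $W_0$ with
$m_{W_0}\ge b$ and $h(W_0)=\log\theta$.

By Lemma~\ref{pad_lem}, we can choose a common multiple $N$ of
$d_0,\ldots,d_k$ such that the spectra
\begin{align*}
a_i'&=a_i+V_Na_i^-\qquad(1\le i\le k),\\
u&=a_0-V_N\Big(m_{W_0}+\sum_{i=1}^ka_i^-\Big)
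\end{align*}
are admissible and Perron, of types $(d_i,\rho_i)$ and $(d_0,\rho_0)$
respectively. Each $a_i'$ is nonnegative, so it is the spectrum of an
irreducible SFT $S_i$. Let $S$ be the disjoint union of $S_0,\ldots,S_k$, and
let $W=W_0\times\Z_N$. In the product of an irreducible graph with a cycle,
every edge lies on a cycle, so (1) holds. We have $m=m_S+m_W+u$, and
$$
u+2m_W=a_0+V_N\Big(m_{W_0}-\sum_{i=1}^ka_i^-\Big)\ge a_0+V_Na_0^-\ge0 .
$$
The remaining statements are clear from the construction.
\end{IEEEproof}

It remains to realize $u+m_W$, which may have negative values. We do this by
identifying several copies of $W$ inside a larger SFT. Identifications of this
kind are a familiar source of sofic shifts (see, e.g., \cite{BK}). The next
lemma will show that ours produces a PFT.

\begin{lemma}\label{glue_lem}
Let $\phi$ be a homeomorphism of a compact metric space $X$. Suppose that $X$
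is the union of closed sets $Q_1,\ldots,Q_r$ with $\phi^T(Q_i)=Q_i$, and that
$(Q_i\cap Q_j,\phi^T)$ is conjugate to an SFT for all $i,j$, including $i=j$.
Then $(X,\phi)$ is conjugate to a shift. In any such shift, each $Q_i$ is
defined by forbidding finitely many words at the multiples of $T$.
\end{lemma}

\begin{IEEEproof}
Since $Q_i\cap Q_j$ is of finite type, it has a relatively open neighborhood
$U_{ij}$ in $Q_i$ such that every $\phi^T$-orbit contained in $U_{ij}$ lies in
$Q_i\cap Q_j$. The compact sets $Q_i\setminus U_{ij}$ and $Q_j$ are disjoint.
Choose $\delta>0$ smaller than the distance between them for all $i,j$, and
smaller than an expansivity constant of $\phi^T$ on each $Q_i$.

Suppose that the orbits of $x\in Q_i$ and $x'\in Q_j$ stay within $\delta$ of
each other. Then the $\phi^T$-orbit of $x$ lies in $U_{ij}$, so $x\in Q_j$,
and hence $x=x'$. Thus $\phi$ is expansive. The space $X$ is
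zero-dimensional, being a finite union of closed zero-dimensional sets.
Therefore $(X,\phi)$ is conjugate to a shift \cite{H}. Read in blocks of
length $T$, the image of $Q_i$ is a shift conjugate to an SFT, and so is
itself an SFT.
\end{IEEEproof}

\begin{lemma}\label{build_lem}
Let $u$ be an admissible Perron spectrum of type $(d,\rho)$, and let $L|d$.
Let $W$ be a finite disjoint union of irreducible SFT's with $h(W)<\log\rho$.
If $V_Lm_W$ is $d$-invariant and $u+V_Lm_W\ge0$, then $u+m_W$ is the spectrum
of an irreducible PFT with period $L$.
\end{lemma}

\begin{IEEEproof}
The shift $Z=W\times\Z_L$ has spectrum $V_Lm_W$. It is a disjoint union of
irreducible SFT's whose periods are divisible by $d$. Consider a component of
period $D$. On each of its $D$ cyclic classes, $\sigma^D$ is mixing and
preserves the second coordinate, so that coordinate is constant. Number these
classes starting from one on which it is $0$, and merge them modulo $d$. This
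gives a $d$-cyclic partition of $Z$ whose class $j$ lies in
$W\times\{j\bmod L\}$.

By Theorem~\ref{kor_thm}, $u+m_Z$ is the spectrum of an irreducible SFT $C$ of
period $d$ and entropy $\log\rho$. For $j\in\Z_L$, let $C_j$ be the union of
the cyclic classes of $C$ with index congruent to $j$. We have
$o_n(C)-o_n(Z)=o_n(u)\ge0$. So Theorem~\ref{kr_thm} gives an embedding
$\iota:Z\to C$ with $\iota(w,j)\in C_j$.

Let $X$ be obtained from $C$ by identifying $\iota(w,j)$ with $\iota(w,j')$
for all $w,j,j'$. This equivalence relation is closed and shift-invariant, so
$X$ is a compact metrizable space with an induced homeomorphism. Each $C_j$
maps injectively into $X$, and the images of two different $C_j$ meet exactly
in the resulting copy of $W$. These images are permuted cyclically. By
Lemma~\ref{glue_lem}, $X$ is conjugate to a PFT with period $L$. It is
irreducible because it is a factor of $C$. Finally,
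$m_X=m_C-m_Z+m_W=u+m_W$.
\end{IEEEproof}

We can now prove our main results.

\begin{theorem}\label{main_thm}
A power series is the zeta function of a PFT with period $T$ if and only if
either it is the zeta function of an SFT, or it equals $\zeta_m$ for a
spectrum $m$ that satisfies (C1), (C2) and (C3).
\end{theorem}

\begin{IEEEproof}
The spectrum of a PFT is admissible, so necessity follows from
Propositions~\ref{nec_prop}(a) and~\ref{dec_prop}.

For sufficiency, note that an SFT is a PFT with every period. Suppose that $m$
satisfies the three conditions. By Propositions~\ref{dec_prop}
and~\ref{peel_prop}, $m=m_S+m_W+u$. Let $L=\gcd(d_0,T)\ge2$. Since $m_W$ is
$d_0$-invariant, $V_Lm_W=Lm_W\ge2m_W$. By Lemma~\ref{build_lem}, $u+m_W$ is
the spectrum of a PFT with period $L$, and hence with period $T$. Its disjoint
union with $S$ has spectrum $m$.
\end{IEEEproof}

\begin{theorem}\label{irr_thm}
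A power series is the zeta function of an irreducible PFT with period $T$ if
and only if either it is the zeta function of an irreducible SFT, or it equals
$\zeta_m$ for an admissible spectrum $m$ such that
\begin{itemize}
\item[(1)] (C2) holds for a list in which exactly one entry $(d,\rho)$ has the
largest rate;
\item[(2)] $\rho>1$ and $\gcd(d,T)>1$; and
\item[(3)] $d$ divides $\lcm(n,T)$ whenever $p_n(m)\ne0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Necessity follows from Proposition~\ref{nec_prop}(b) and (\ref{asym_eq}).

Conversely, suppose that $m$ is admissible and satisfies (1)--(3). By
(\ref{top_eq}), $m^{\ge\rho}=e_{d,\rho}$, so (C3) holds with one summand.
Propositions~\ref{dec_prop} and~\ref{peel_prop} give $m=m_S+m_W+u$, where $u$
has type $(d,\rho)$ and the disjoint union $W'$ of $S$ and $W$ has entropy
less than $\log\rho$. Let $L=\gcd(d,T)$. Then
$u+V_Lm_{W'}\ge u+Lm_W\ge0$.

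Suppose that $p_n(V_Lm_{W'})\ne0$. Then $L|n$, and $p_n(m)\ge p_n(W')>0$
because $u$ is admissible. By (3),
$$
d=\gcd(d,\lcm(n,T))=\lcm(\gcd(d,n),L),
$$
which divides $n$. So $V_Lm_{W'}$ is $d$-invariant, and
Lemma~\ref{build_lem}, applied to $u$ and $W'$, completes the proof.
\end{IEEEproof}

\section{Some Consequences\label{cons_sec}}

The period enters Theorem~\ref{main_thm} only through the requirement
$\gcd(d,T)>1$ in (C3), where necessarily $d\le\|m\|$. This gives our first
corollary.

\begin{corollary}\label{prime_cor}
Let $\zeta$ be the zeta function of a PFT but not of an SFT. There is a finite
set of primes such that $\zeta$ is realized with period $T$ if and only if one
of them divides $T$. In particular, the least such $T$ is prime.
\end{corollary}

When the period is left free, (C3) can be replaced by the simpler condition
stated in the Introduction.

\begin{corollary}\label{free_cor}
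Let $m$ be a spectrum that is not the spectrum of an SFT. Then $\zeta_m$ is
the zeta function of a PFT if and only if (C1) and (C2) hold and there is a
Perron pair $(d,\rho)$, with $d>1$ and $\rho>1$, such that $\zeta_m$ has a
pole at every root of $1-(\rho t)^d$ and no zero in $|t|\le1/\rho$.
\end{corollary}

\begin{IEEEproof}
By conjugation, the condition on zeros and poles says that
$m^{\ge\rho}\ge e_{d,\rho}$. So it follows from (C3).

Conversely, assume this condition and (C2). We verify (C3) for some $T$. Let
$\rho_*\ge\rho$ be the largest rate in (C2). If some $d_i$ in (\ref{top_eq})
exceeds $1$, then (C3) holds for the pair $(d_i,\rho_*)$ and $T=d_i$.
Otherwise $m^{\ge\rho_*}=ke_{1,\rho_*}$ for some $k\ge1$, which forces
$\rho<\rho_*$. Then
$$
m^{\ge\rho}-e_{d,\rho}-(k-1)e_{1,\rho_*}
$$
is a nonnegative Perron spectrum of type $(1,\rho_*)$. Hence (C3) holds for
the pair $(d,\rho)$ and $T=d$.
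\end{IEEEproof}

For example, the zeta function $(1+t)/(1-t-t^2)$ of the even shift is not that
of any PFT, reducible or not. For a positive integer $a$, consider next
$$
\frac{1-2t}{(1-3t)(1-at^2)} .
$$
It satisfies (C1), since the full $2$-shift is contained in the full
$3$-shift, and it satisfies (C2) with the pairs $(1,3)$ and $(2,\sqrt a)$. For
$a\le3$ it is not the zeta function of any PFT. For $a=4$ it is the zeta
function of the SFT with matrix
$\left(\begin{smallmatrix}1&2\\3&0\end{smallmatrix}\right)$. For $a\ge5$ it is
the zeta function of a PFT with period $T$ exactly when $T$ is even.

Corollary~\ref{prime_cor} has no analogue for irreducible PFT's. By
Theorem~\ref{irr_thm}, the function $1/((1-t)(1-2t^6))$ belongs to an
irreducible PFT with period $T$ exactly when $6|T$.

An irreducible PFT that is not an SFT has no irreducible aperiodic
presentation \cite{MS}, \cite{BCMS}. The next corollary shows that, apart from
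this restriction, zeta functions cannot distinguish irreducible PFT's from
irreducible sofic shifts.

\begin{corollary}\label{sofic_cor}
Let $X$ be an irreducible sofic shift whose minimal deterministic presentation
$\cG$ has period $d>1$. Then some irreducible PFT with period $d$ has the same
zeta function as $X$.
\end{corollary}

\begin{IEEEproof}
If $h(X)=0$, then $X$ is a single orbit, so assume that $h(X)=\log\rho>0$. We
use the subset graphs of \cite[Section~6.4]{LM}, without their signs. The
vertices of the $k$th graph are the $k$-element sets of states of $\cG$. It
has an edge labeled $a$ from $U$ to $U'$ when the edges labeled $a$ map $U$
bijectively onto $U'$. Let $Z_k$ be its edge shift. Let $E_k\subseteq Z_k$ be
the sofic subshift of points whose label also labels a point of $Z_{k+1}$.

The paths of $\cG$ that present a periodic sequence are finite in number, and
hence periodic. Since $\cG$ is deterministic, no two of them are ever in the
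same state at the same time. So the labeling is a shift-commuting bijection
from the periodic points of $Z_k\setminus E_k$ to the periodic points of $X$
with exactly $k$ presenting paths. Thus $m_X=\sum_k(m_{Z_k}-m_{E_k})$, and
Lemma~\ref{diff_lem} gives (C2).

The graph $\cG$ has a synchronizing word, which occurs in no label of a point
of $Z_k$ for $k\ge2$. Hence $E_1\ne Z_1$, and $h(Z_k)<\log\rho$ for $k\ge2$.
So $(d,\rho)$ is the only entry of largest rate, and Theorem~\ref{irr_thm}
applies with $T=d$.
\end{IEEEproof}

\begin{remark}
The alphabet can also be prescribed. Let $\zeta$ be the zeta function of a PFT
with period $T$, let $k\ge2$, and suppose that $\zeta\ne1/(1-kt)$. Then
$\zeta$ is realized with period $T$ over $k$ letters iff its radius of
convergence exceeds $1/k$ and its orbit counts are at most those of the full
$k$-shift. Indeed, the entropy of a sofic shift is the growth rate of its
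periodic points, so these conditions are necessary. When they hold,
Theorem~\ref{kr_thm} embeds the given PFT in the full $k$-shift, and the image
is a PFT with period $T$ by Lemma~\ref{glue_lem}.
\end{remark}

Although (C1) and (C2) concern infinitely many $n$, they can be checked in
finite time.

\begin{corollary}\label{dec_cor}
Given a rational function with rational coefficients and an integer $T\ge1$,
one can decide whether it is the zeta function of a PFT with period $T$, and
whether it is that of an irreducible PFT with period $T$. One can also decide
whether it is the zeta function of any PFT and, if so, compute the least
possible period.
\end{corollary}

\begin{IEEEproof}
We first check that the function is $\zeta_m$ for a spectrum $m$. A
nonnegative spectrum is a sum of nonzero nonnegative spectra in only finitely
many ways, so (C3) is a finite test on algebraic numbers.

For (C2), choose $N$ divisible by the order of every root of unity of the form
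$\lambda/\lambda'$ or $\lambda/|\lambda|$, with $\lambda,\lambda'$ in the
support of $m$. On a residue class $s$ modulo $N$, we have
$p_{s+Nj}=\sum_\beta c_\beta\beta^j$, where the $\beta$ are the distinct
numbers $\lambda^N$. No ratio of two distinct $\beta$ is a root of unity, so
no terms merge on passing to a subprogression. Suppose that (C2) holds, and
let $M$ be a common multiple of $N$ and the $d_i$. Apply Remark~\ref{van_rem}
on a class modulo $M$ contained in the class $s$. It shows that either all the
$c_\beta$ vanish, or there is a single term of largest modulus. In the latter
case a power of its $\beta$ is positive, so $\beta>0$ by the choice of $N$.
Hence, on the whole class $s$ modulo $N$, either $p_n=0$, or
$$
p_n=\kappa_s r_s^n+O(\theta^n),\qquad \theta<r_s,\quad 0<\kappa_s\le\|m\|.
$$
Here $r_s$ is the modulus of a point of the support, all constants are
computable, and $|p_n|\le\|m\|r_s^n$.

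We may delete from the list every pair $(d_i,\rho_i)$ for which another pair
has $d_j|d_i$ and $\rho_j>\rho_i$. Each remaining pair contributes to the
leading term on the class of $d_i$ modulo $M$. Let $g=\gcd(d_i,N)$, and choose
$s\equiv d_i\pmod N$ with $\gcd(s,M)=g$. The classes of $s$ and $d_i$ modulo
$M$ have the same leading term. Every pair present on the first is present on
the second, so $(d_i,\rho_i)$ must be present on the first. Thus $d_i|N$.
Moreover, each $\rho_i$ is one of the $r_s$, and the list has at most $N\|m\|$
entries. This leaves finitely many candidate lists, each of which is tested by
comparing leading terms on the classes modulo $N$.

Suppose now that (C2) has been verified. Let $n$ lie in a class with $r_s>1$.
The pairs present at a divisor $k$ of $n$ are present at $n$, so
$|p_k|\le\|m\|r_s^k$. Hence $o_n>0$ beyond a computable bound. Let $n$ lie in
any other class, and let $k|n$. On the class of $k$, the difference between
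$p$ and the sum in (C2) is an integer exponential sum tending to $0$, so it
vanishes identically. Thus $p_k=\sum_{d_i|k}d_i$, and $o_n$ is the number of
$i$ with $d_i=n$. This decides (C1).

The same test applies to Perron spectra, so we can recognize the spectra of
SFT's and of irreducible SFT's. Condition (3) of Theorem~\ref{irr_thm} asks
that finitely many exponential sums vanish identically, which is decidable.
For the last statement, it suffices to try $T=1$ and the primes up to $\|m\|$.
\end{IEEEproof}

\section{The Factors of the Zeta Function\label{factor_sec}}

We finally ask which families of polynomials $\det(I-tA_z)$ occur in the
formula of \cite{MK}, or equivalently, which families of spectra the shifts
$Z_J$ can have. Suppose that we are given a spectrum $m_J$ for each nonempty
$J\subseteq\Z_T$, depending only on the rotation class of $J$. Write $J+n\Z$
for the union of the rotations of $J$ by multiples of $n$, and put
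\begin{align*}
\alpha_n(J)&=p_n(m_{J+n\Z})/L_{J+n\Z},\\
\gamma_n(J)&=\sum_{K\supseteq J}(-1)^{|K\setminus J|}\alpha_n(K),\\
\nu_n(J)&=\sum_{k|n}\mu(n/k)\gamma_k(J).
\end{align*}
If the $m_J$ come from a PFT, then $\alpha_n(J)$ counts the points of $Y_J$
fixed by $\sigma^n$, since every such point lies in $Y_{J+n\Z}$. Hence
$\nu_n(J)$ counts the points of least period $n$ with phase set $J$, and it is
nonnegative. Under the assumptions of the following theorem, these
inequalities are the only relations among the determinants.

\begin{theorem}\label{family_thm}
Suppose that each $m_J$ is a nonnegative Perron spectrum of type
$(L_J,\rho_J)$, and that $\rho_K<\rho_J$ whenever $K\supsetneq J$. There are
an alphabet and a forbidden set $\cF$ such that every $Z_J$ has spectrum $m_J$
if and only if $\nu_n(J)\ge0$ for all $n$ and $J$.
\end{theorem}

\begin{IEEEproof}
Only sufficiency remains. Let $\cU$ be a family of nonempty subsets of $\Z_T$
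that is closed under rotations and under taking supersets. By induction on
$\cU$, starting from the empty family, we construct a compact metric space
$X$, a homeomorphism $\phi$, and closed sets $Y_K$, $K\in\cU$, covering $X$,
such that
\begin{itemize}
\item[(i)] $\phi(Y_K)=Y_{K-1}$ and $Y_K\cap Y_{K'}=Y_{K\cup K'}$;
\item[(ii)] $(Y_K,\phi^{L_K})$ is conjugate to a mixing SFT with
$p_k=p_{kL_K}(m_K)/L_K$ for all $k$.
\end{itemize}
By Lemma~\ref{glue_lem}, such an $X$ is conjugate to a shift. By (i), each
point has a largest $K$ for which it lies in $Y_K$. As above, $\gamma_n(K)$
counts the fixed points of $\phi^n$ for which this largest set is $K$.

Let $J$ be a maximal nonempty set outside $\cU$. Put $L=L_J$ and
$E=\bigcup_{K\supsetneq J}Y_K$. We regard $E$ as a shift under $\phi^L$. It is
empty or has entropy less than $L\log\rho_J$. Define the spectrum $a$ by
$\zeta_a(t^L)=\zeta_{m_J}(t)$. It is nonnegative and Perron of type
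$(1,\rho_J^L)$, and $p_k(a)=\alpha_{kL}(J)$. Since
$\alpha_n(J)=\sum_{K\supseteq J}\gamma_n(K)$, we have
$$
p_k(a)-p_k(E)=\gamma_{kL}(J).
$$
If $L\nmid n$, then $\gamma_n(J)=0$. To see this, choose
$j\in(J+n\Z)\setminus J$, and observe that the terms $K$ and $K\cup\{j\}$ in
its definition cancel. M\"obius inversion therefore gives
$$
k\,(o_k(a)-o_k(E))=\nu_{kL}(J)\ge0 .
$$
By Theorems~\ref{kor_thm} and~\ref{kr_thm}, there are a mixing SFT $C$ with
spectrum $a$ and an embedding $\iota:E\to C$.

Form the tower $C\times\{0,\ldots,L-1\}$, with the map that sends $(c,j)$ to
$(c,j+1)$ for $j<L-1$, and $(c,L-1)$ to $(\sigma c,0)$. Attach it to $X$ by
identifying $(\iota(x),j)$ with $\phi^j(x)$ for $x\in E$. The result is a
compact metrizable space to which $\phi$ extends, and in which $X$ and each
level of the tower are embedded. Let $Y_{J-j}$ be the image of level $j$.

For $K\in\cU$ we have $K\not\subseteq J$, and so
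$$
Y_J\cap Y_K=E\cap Y_K=\bigcup_{K'\supsetneq J}Y_{K'\cup K}=Y_{J\cup K}.
$$
For a rotation $J'\ne J$, the sets $Y_J$ and $Y_{J'}$ meet only inside $X$.
Their intersection is the union of the $Y_{K\cup K'}$ with $K\supsetneq J$ and
$K'\supsetneq J'$, which is $Y_{J\cup J'}$. Thus (i) and (ii) hold for the
family obtained by adding the rotations of $J$ to $\cU$.

When $\cU$ contains all nonempty sets, Lemma~\ref{glue_lem} provides a
forbidden set $\cF$ that defines $Y_{\{0\}}$. By (i), the sets $Y_J$ are those
associated with $\cF$ in Section~\ref{basic_sec}, and by (ii), each $Z_J$ has
spectrum $m_J$.
\end{IEEEproof}

\end{document}
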